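# Lower Bounds for Comparing Glauber Dynamics with Its Tilts under Entropic Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Yang bound the mixing time of Glauber dynamics on an entropically independent monotone system $\mu$, started from the all-one state, by the mixing time of $\mu$ under an external field $\theta<1$ and all-one pinnings. We study how much such a comparison must lose, for fully supported distributions on $n$ variables with constant entropic independence.

For monotone systems and $\theta=1/(2\log n)$, the worst-case loss is $\min\{n,\log\log(1/\mu_{\min})\}$ up to $\mathrm{polylog}(n)$ factors. The lower bound holds even for ferromagnetic Ising models with unbounded, non-uniform couplings and fields. The double logarithm in their theorem is therefore necessary.

Without monotonicity, for every fixed $\theta<1$, the loss can be as large as $\log(1/\mu_{\min})/\log\log(1/\mu_{\min})$. In particular, all pinned tilted chains can mix in $O(n^2)$ steps while the original chain needs $e^{\Omega(n)}$ steps.

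## 1 Introduction

The *Glauber dynamics* is the basic local Markov chain for sampling from a distribution $\mu$ over $\{0,1\}^V$. Each step picks a uniform variable and redraws it given all the others. Throughout, $n=|V|$ is sufficiently large, $\mu$ has full support, $\mu_{\min}=\min_x\mu(x)$, and logarithms are natural. Mixing times are taken at total variation distance $1/4$. We write $T_{\mathbf 1}(\mu)$ for the mixing time from the all-one state $\mathbf 1_V$.

**Definition 1.1 (Monotone systems).** The distribution $\mu$ is *monotone* if, for each $v$, the conditional probability of $x_v=1$ is non-decreasing in the values of the other variables.

A successful way to prove rapid mixing is to reduce to a weaker external field [CFYZ21, CE22]. The *tilted distribution* is $(\theta*\mu)(x)\propto\mu(x)\theta^{\|x\|_1}$. Its version with the variables in $\Lambda$ pinned to 1 is $(\theta*\mu)^{\mathbf 1_\Lambda}$. Let $T_{\rm tilt}(\mu,\theta)$ be the largest mixing time of the Glauber dynamics for $(\theta*\mu)^{\mathbf 1_\Lambda}$, over all $\Lambda\subseteq V$ and all feasible starting states. Selecting a pinned variable counts as a step.

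**Definition 1.2 (Entropic independence [AJKPV22]).** A distribution $\pi$ is *$\alpha$-entropically independent* if $\sum_v D_{\rm KL}(\nu_v\|\pi_v)\le\alpha D_{\rm KL}(\nu\|\pi)$ for all distributions $\nu$. We call $\mu$ *$(\alpha,\theta)$-independent* if $(\theta'*\mu)^{\mathbf 1_\Lambda}$ is $\alpha$-entropically independent for all $\theta'\in[\theta,1]$ and $\Lambda\subseteq V$.

For monotone $(\alpha,\theta)$-independent $\mu$, the comparison theorem of Feng and Yang [FY25, Theorem 1.7] gives

$$
\frac{T_{\mathbf 1}(\mu)}{T_{\rm tilt}(\mu,\theta)}=O(T\log T),\qquad\text{where } T=\theta^{-4\alpha}\log\log\frac1{\mu_{\min}}. \tag{1}
$$

Earlier field-dynamics comparisons transfer functional inequalities, whereas (1) transfers the mixing time itself.

This raises two questions. First, must a comparison of two mixing times depend on $\mu_{\min}$? The revised version of [FY25] has to work around this dependence for the random cluster model. Second, is monotonicity needed for the statement, or only for the proof? We show that both are needed. Concrete separations are in Section 1.1 and the general bounds are in Section 1.2.

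### 1.1 Concrete separations

**Monotone systems and Ising models.** By a ferromagnetic Ising model we mean a pairwise model with nonnegative couplings and arbitrary vertex fields.

**Theorem 1.3.** *Let $\theta=1/(2\log n)$.*

1. *There is a $(2,\theta)$-independent monotone system with $T_{\rm tilt}=O(n\log^2n)$ and $T_{\mathbf 1}=\Omega(n^2/\log^4n)$.*
2. *There is a $(6,\theta)$-independent ferromagnetic Ising model with $T_{\rm tilt}=O(n^2\log^3n)$ and $T_{\mathbf 1}=\Omega(n^3/\log^4n)$.*

Both applications in [FY25] use $\theta=\Theta(1/\log n)$, for which $\theta^{-4\alpha}$ is polylogarithmic. The two examples have doubly exponential weights, and (1) shows that this is unavoidable.

**Non-monotone systems.** Here ordinary weights suffice, and the tilt may be any constant below 1.

**Theorem 1.4.** *Fix $\theta\in(0,1)$. There are $(8,\theta)$-independent distributions with*

1. *$\mu_{\min}=e^{-O(n)}$, $T_{\rm tilt}=O(n\log n)$ and $T_{\mathbf 1}=\Omega(n^2)$;*
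2. *$\log\log(1/\mu_{\min})=O(n)$, $T_{\rm tilt}=O(n^2)$ and $T_{\mathbf 1}=e^{\Omega(n)}$.*

The key lemma of [FY25, Lemma 3.2] says that, on monotone systems, Glauber dynamics is at least as fast as a single-site simulation of the field dynamics. That simulation is correct without monotonicity [FY25, Lemma 3.1 and Theorem 8.1], and it samples the second example in $O(n^3\log n)$ updates. So without monotonicity the key lemma fails by an exponential factor.

### 1.2 General and technical results

**Lower bounds.** The examples above belong to two families.

**Theorem 1.5.** *Fix $\gamma\in(0,1/2]$. Let $k,D$ be integers with $2\le k\le\log n$ and $2\le D\le n/\log^4n$, and let $1/n\le\theta\le(1-\gamma)/(k-1)$. The following exist, both with $\log\log(1/\mu_{\min})=O(D\log n)$:*

1. *a $(2,\theta)$-independent monotone system with $T_{\rm tilt}=O(D^{1/k}n\log^2n)$ and $T_{\mathbf 1}=\Omega(Dn)$;*
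2. *a $(6,\theta)$-independent ferromagnetic Ising model with $T_{\rm tilt}=O(D^{1/k}n^2\log^3n)$ and $T_{\mathbf 1}=\Omega(Dn^2)$.*

*The constants depend only on $\gamma$. Part 1 remains true if all-one pinnings are replaced by arbitrary pinnings.*

**Theorem 1.6.** *Fix $\theta\in(0,1)$. There is $c>0$ such that, for every integer $N\in[n,e^{cn}]$, some $(8,\theta)$-independent distribution satisfies*

$$
\log(1/\mu_{\min})=O(N),\qquad T_{\rm tilt}=O(n\log N),\qquad T_{\mathbf 1}=\Omega(nN).
$$

*The constants depend only on $\theta$.*

**Matching upper bounds.** The first bound below is the spectral gap comparison of [CFYZ21]. The second shows that, for monotone systems, the loss stops growing at $n$.

**Theorem 1.7.** *If $\mu$ is $(\alpha,\theta)$-independent, then $T_{\mathbf 1}/T_{\rm tilt}=O(\theta^{-4\alpha}\log(1/\mu_{\min}))$. If $\mu$ is also monotone, then $T_{\mathbf 1}/T_{\rm tilt}\le24\,\theta^{-4\alpha}n$.*

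**Corollary 1.8.** *Fix $\alpha\ge8$. For suitable constants $C,c>0$, the supremum of $T_{\mathbf 1}/T_{\rm tilt}$ over $(\alpha,\theta)$-independent distributions is as follows.*

| Class | Tilt | Constraint | Worst ratio |
|---|---|---|---|
| monotone, or ferromagnetic Ising | $\theta=\frac1{2\log n}$ | $\log\log\frac1{\mu_{\min}}\le L$, where $L\ge C\log n$ | $\min\{L,n\}$, up to $\mathrm{polylog}(n)$ factors |
| all | fixed $\theta<1$ | $\log\frac1{\mu_{\min}}\le L$, where $Cn\le L\le e^{cn}$ | $\Omega(L/\log L)$ and $O(L)$ |

For monotone systems at a fixed $\theta$, Theorem 1.5 with $k=\lceil1/\theta\rceil$ gives a ratio $\tilde\Omega(\min\{L,n\}^{1-\theta})$. We do not determine the exact exponent in that case. We also do not address the factor $\theta^{-4\alpha}$, or the random cluster and hardcore bounds of [FY25].

**Earlier work.** The closest examples are due to Ding and Peres [DP13] and Hermon and Peres [HP18]. They show that a bounded change of edge weights can change the mixing time of a random walk by an unbounded factor, which in [HP18] is logarithmic in the number of states. Section 6 borrows their idea that a small bias can decide whether a long route is taken. Compared to their setting, our only perturbation is one uniform field, entropic independence must hold, and the fast chain must stay fast under every all-one pinning.

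It is also known that entropic independence alone does not give rapid mixing, because two strongly coupled bits form a bottleneck (see [HT27, Appendix B]). In that example the tilted chain is slow too, so it does not separate the two sides of (1).

## 2 Preliminaries: A criterion for entropic independence

Our examples have very small marginals, so criteria based on bounded marginals do not apply. We use the following lemma for all three constructions. Its second step uses the standard duality between entropy inequalities and Brascamp–Lieb inequalities [CC09].

**Lemma 2.1.** *Partition at most $n$ Boolean variables into blocks $B$ of size at most $s\le4$. Let*

$$
\pi(x)\propto e^{-H(x)}\prod_Bq_B(x_B),\qquad n^{-10}\le q_B\le1 .
$$

*Suppose there are functions $E_B$ with values in $\{0\}\cup[n/2,\infty)$, each attaining $0$, such that for all $x$,*

$$
0.9\sum_BE_B(x_B)\le H(x)\le1.1\sum_BE_B(x_B). \tag{2}
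$$

*Then $\pi$ is $2s$-entropically independent, and $\pi(H=0)=1-o(1)$.*

We call $\pi(\cdot\mid H=0)$ the *ground law*. It is a product over the blocks.

*Proof.* **Step 1: $\pi$ is close to the product $\bar\pi$ of its block marginals.** Rescale each $q_B$ to have total mass 1 on $\{E_B=0\}$. Then

$$
\sum_{\xi:\,E_B(\xi)>0}q_B(\xi)e^{-0.7E_B(\xi)}\le\eta:=16n^{10}e^{-0.35n}.
$$

By (2), the normalizing constant $Z$ lies in $[1,(1+\eta)^n]$. Hence $\pi(H=0)=1/Z=1-o(1)$.

Counting only configurations in which every other block has zero energy gives $\pi_B(\xi)\ge Z^{-1}q_B(\xi)e^{-1.1E_B(\xi)}$. Therefore

$$
1+\chi^2(\pi\|\bar\pi)=\sum_x\frac{\pi(x)^2}{\bar\pi(x)}\le Z^n\prod_B\sum_\xi q_B(\xi)e^{-0.7E_B(\xi)}\le(1+\eta)^{n^2+n}\le\frac54 .
$$

**Step 2: $\chi^2(\pi\|\bar\pi)\le1/4$ suffices.** Given $\nu$, let $\phi_B=\sqrt{\nu_B/\pi_B}$. The variational formula for KL divergence gives

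$$
D_{\rm KL}(\nu\|\pi)\ge\frac12\sum_BD_{\rm KL}(\nu_B\|\pi_B)-\log\mathbb E_\pi\prod_B\phi_B .
$$

By data processing, $\sum_{v\in B}D_{\rm KL}(\nu_v\|\pi_v)\le sD_{\rm KL}(\nu_B\|\pi_B)$. It remains to prove $\mathbb E_\pi\prod_B\phi_B\le1$.

Write $\phi_B=c_B(1+\psi_B)$ with $\mathbb E_{\pi_B}\psi_B=0$, and let $t_B=\mathbb E_{\pi_B}\psi_B^2$. Since $\mathbb E_{\pi_B}\phi_B^2=1$, we have $\prod_Bc_B=(1+t)^{-1/2}$, where $t=\prod_B(1+t_B)-1$. With $S$ ranging over sets of blocks, put

$$
\Psi=\sum_{|S|\ge2}\prod_{B\in S}\psi_B,\qquad \Sigma=\sum_{|S|\ge2}\prod_{B\in S}t_B .
$$

Under $\bar\pi$, the function $\Psi$ has mean 0 and second moment $\Sigma$. By Cauchy–Schwarz,

$$
\mathbb E_\pi\prod_B(1+\psi_B)=1+\mathbb E_{\bar\pi}\big[(\pi/\bar\pi-1)\Psi\big]\le1+\tfrac12\sqrt\Sigma .
$$

Clearly $\Sigma\le t$. Also $2\Sigma\le t^2$, because every $S$ with $|S|\ge2$ has at least two ordered splittings into two nonempty parts. Thus $(1+\frac12\sqrt\Sigma)^2\le1+t/\sqrt2+t/4\le1+t$, as required. ∎

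## 3 Proof outline of the lower bounds

### 3.1 The role of pinnings

It is easy to make a tilt speed up a chain: add many unbiased bits, and open a shortcut when few of them equal 1. But pinning some of these bits restores their original density and closes the shortcut. This obstacle is general, since $\mu$ is a mixture of the distributions $(\theta*\mu)^{\mathbf 1_\Lambda}$.

In the monotone examples, pins that close a shortcut also cut off the long route behind it. There are $D$ layers, and the original chain has to empty them one at a time. A layer can be emptied only when each earlier layer has few ones, and the allowance shrinks with distance. Suppose the pins allow the chain to reach layer $m$. Then they meet the strict allowances for layer $m$, which leaves slack in the allowances for much nearer layers. The slack absorbs the random ones of the tilted chain, which therefore empties many layers at once.

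In the non-monotone example, an interval of zeros travels along a long track. A tilt makes the interval too long. A pin stops its front end and makes it too short. Either event releases the chain to equilibrium.

### 3.2 Thresholds at several scales

Sections 4 and 5 use the parameters of Theorem 1.5, together with

$$
\lambda=\frac\gamma8,\quad \delta=\frac{\gamma\lambda}8,\quad b=\lceil\log^3n\rceil,\quad w=\lceil D^{1/k}\rceil,\quad u=\Big\lfloor\frac{(1-\gamma/2)\lambda b}{k-1}\Big\rfloor .
$$

Let $h_r=(k-1-r)u$ for $0\le r<k$. For $1\le\ell<D$, let $r(\ell)=\lfloor\log_w\ell\rfloor$ and $h(\ell)=h_{r(\ell)}$. The function $h$ is nonnegative and non-increasing, and $h(1)=h_0<b$.

**Lemma 3.1.** *Let $m\le D$, and suppose $a_j\le h(m-j)$ for all $1\le j<m$. For $0\le f<m$, put $f'=f+\lceil(m-f)/w\rceil$. Whenever $1\le j<i\le f'$,*

$$
a_j\le h(i-j),\qquad\text{and if } j>f,\text{ then }\ a_j+u\le h(i-j).
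$$

*Starting from $0$, the iteration $f\mapsto f'$ reaches $m$ in $O(w\log n)$ rounds.*

*Proof.* The first inequality holds because $i\le m$. If $j>f$, then

$$
w(i-j)\le w(f'-f-1)-w(j-f-1)\le(m-f-1)-(j-f-1)=m-j .
$$

So $r(m-j)\ge r(i-j)+1$, which gives the second inequality. Finally, $m-f'\le(1-1/w)(m-f)$. ∎

**Lemma 3.2.** *Each of the following holds with probability $1-e^{-\Omega(\log^2n)}$.*

1. *A sum of at most $b$ independent indicators, each of mean at most $\theta\lambda+n^{-1/2}$, is at most $u$.*
2. *A $\mathrm{Bin}(b,p)$ variable with $p\ge(1-\gamma/4)\lambda$ is at least $h_0+\delta b$.*

*Proof.* Both are Chernoff bounds. In part 1, the mean is at most $(1-3\gamma/4)\lambda b/(k-1)$, and this quantity is $\Omega(\log^2n)$. In part 2, $h_0+\delta b\le(1-3\gamma/8)\lambda b$. ∎

### 3.3 Coupling conventions

Coupled chains select the same variable and share a uniform $U\in[0,1]$ at each step. An update returns 0 exactly when $U$ is at most the conditional probability of 0. We write "w.h.p." for probability $1-o(1)$.

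Divide time into *sweeps* of $\lceil10n\log n\rceil$ steps. The sequence of selected variables is *regular* if, in each of the first $n^2$ sweeps, every variable is selected between 1 and $40\log n$ times. This holds w.h.p. All arguments in Sections 4 and 5 take place within these sweeps, which last fewer than $n^4$ steps. So Lemma 3.2 can be applied to all times and layers by a union bound.

**Paper organization.** Sections 4 and 5 prove the two parts of Theorem 1.5. Section 6 proves Theorem 1.6. Section 7 proves Theorem 1.7 and derives the remaining statements.

## 4 Analysis of the layered monotone system

Choose disjoint layers $V_1,\dots,V_D\subseteq V$ of size $b$, and call the other variables *idle*. Let $s_i(x)$ be the number of ones in $V_i$. Define

$$
G_i(x)=\prod_{j<i}\big(h(i-j)+1-s_j(x)\big)_+,\qquad W_i=n(40b^2)^{D-i},
$$

$$
R(x)=\sum_{i=1}^DW_i\,\big(b-s_i(x)\big)\,G_i(x),\qquad \mu(x)\propto\lambda^{\|x\|_1}e^{R(x)} .
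$$

Layer $i$ is *open* if $G_i(x)>0$, that is, if $s_j(x)\le h(i-j)$ for all $j<i$. Otherwise it is *closed*. Since $h$ is non-increasing and $h(1)<b$,

$$
G_{i+1}\le b\,G_i . \tag{3}
$$

So the open layers form an initial segment. Also $0\le R\le n^{O(D)}$, which gives $\log\log(1/\mu_{\min})=O(D\log n)$.

### 4.1 Monotonicity and entropic independence

**Lemma 4.1.** *The system $\mu$ is monotone.*

*Proof.* The conditional odds of $x_v=1$ are $\lambda e^{-\Delta_v}$, where $\Delta_v=R(x^{v\gets0})-R(x^{v\gets1})$. Each summand of $R$ is a product of nonnegative, non-increasing, convex functions of distinct counts $s_j$. Its contribution to $\Delta_v$ is therefore nonnegative and non-increasing in $x$. ∎

Fix an arbitrary pinning. Let $x^*$ extend it by zeros, let $a_j=s_j(x^*)$, and let $m$ be the last layer that is open in $x^*$. Then $a_j\le h(m-j)$ for $j<m$. The layers after $m$ are closed in every configuration that respects the pinning.

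**Lemma 4.2.** *For $\theta'\in[\theta,1]$, the pinned version of $\theta'*\mu$ is 2-entropically independent. Its ground law agrees with $x^*$ on layers $1,\dots,m$. The other unpinned variables are independent with odds $\theta'\lambda$.*

*Proof.* Apply Lemma 2.1 with singleton blocks, $q_v=(\theta'\lambda)^{x_v}$ and $H=R(x^*)-R$. Let $J_i=W_iG_i(x^*)$, which is 0 or at least $n$. Set $E_v=J_ix_v$ for unpinned $v\in V_i$, and $E_v=0$ for idle $v$. By (3), $J_{i+1}\le J_i/(40b)$. Hence $\sum_{i>d}bJ_i\le J_d/20$ for every $d$.

If $x$ agrees with $x^*$ on all layers, both sides of (2) vanish. Otherwise, let $d$ be the first layer where they differ, say in $t\ge1$ places. In both $H(x)$ and $\sum_vE_v$:

- the terms of index $i<d$ vanish;
- the term of index $d$ equals $tJ_d$;
- each term of index $i>d$ lies in $[0,bJ_i]$.

Both quantities thus lie in $[tJ_d,1.05\,tJ_d]$, which proves (2). ∎

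### 4.2 Mixing times

If $v$ is idle or lies in a closed layer, then $\Delta_v=0$ by (3). If $v$ lies in an open layer, then $\Delta_v\ge n$. So for $n^4$ steps, the Glauber dynamics agrees w.h.p. with the following *ideal chain* $X$. A selected unpinned variable is set to 0 if its layer is open. Otherwise it receives a *free update*, with odds $\lambda$ in the original system and $\theta\lambda$ in the tilted system.

Let $Y$ be the coupled chain with the same pinning that makes only free updates, started from its stationary product law.

**Lemma 4.3.** *Under any pinning, the tilted chain mixes in $O(wn\log^2n)$ steps from any start.*

*Proof.* Assume the selections are regular. After one sweep, $X\le Y$ at all times. By Lemma 3.2(1), w.h.p. $s_j(X)\le a_j+u$ for every $j$ from then on.

Suppose layers $1,\dots,f$ agree with $x^*$. By Lemma 3.1, layers $1,\dots,f'$ are open. Hence the first $f$ layers keep their values and the first $f'$ layers stay open. One sweep later, layers $1,\dots,f'$ agree with $x^*$.

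After $O(w\log n)$ sweeps, $X$ equals $x^*$ on layers $1,\dots,m$ and equals $Y$ elsewhere. So it agrees w.h.p. with a sample from the ground law, which is within $o(1)$ of the stationary law. ∎

**Lemma 4.4.** $T_{\mathbf 1}(\mu)=\Omega(Dn)$.

*Proof.* Start $X$ at $\mathbf 1_V$ with no tilt and no pinning. Let $\tau_i$ be the first time layer $i$ is open. Up to time $\tau_i$ this layer receives only free updates, so $X\ge Y$ on it. By Lemma 3.2(2), w.h.p. $s_i(X)\ge h_0+\delta b$ up to that time.

Opening layer $i+1$ requires $s_i\le h_0$. So layer $i$ receives at least $\delta b$ updates in $(\tau_i,\tau_{i+1}]$. A window of $\lfloor\delta n/2\rfloor$ steps contains at most $\delta b/2$ such updates in expectation. By a Chernoff bound, w.h.p. every such window contains fewer than $\delta b$.

Thus w.h.p. layer $D$ still contains a one at time $(D-1)\lfloor\delta n/2\rfloor$. By Lemma 4.2 with the empty pinning, this event has probability $o(1)$ under $\mu$. ∎

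Lemmas 4.1–4.4 prove Theorem 1.5(1).

## 5 Analysis of the ferromagnetic Ising model

We now compute the thresholds with a circuit of extra spins. Signals take time to cross the circuit, so we replace each layer variable by a slowly changing pair of spins.

### 5.1 The construction

Say that $v$ is *on* if $x_v=0$, and write $z_v=1-x_v$. Layer $i$ contains $b$ *pairs* $(y_{i,s},y'_{i,s})$ and the following variables, called *gates*.

| Gate $g$ | Inputs $I(g)$ | Threshold $t(g)$ | Depth $d(g)$ |
|---|---|---|---|
| $o_i$ | $g_{j,r(i-j)}$ for $j<i$ | $i-1$ | $3i-2$ |
| $c_{i,s}$, for $1\le s\le b$ | $o_i,\ y_{i,s},\ y'_{i,s}$ | $3$ | $3i-1$ |
| $g_{i,r}$, for $0\le r<k$ | $c_{i,1},\dots,c_{i,b}$ | $b-h_r$ | $3i$ |

A pair together with its gate $c_{i,s}$ is a *cell*. This uses $D(3b+k+1)\le n$ variables, and the rest are idle. Put

$$
\Gamma_g=\sum_{v\in I(g)}z_v-t(g)+\tfrac12,\qquad W_d=n(200n^2)^{3D-d},\qquad R=\sum_gW_{d(g)}\,z_g\,\Gamma_g .
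$$

Let $\psi(00)=1$, $\psi(01)=\psi(10)=1/n$ and $\psi(11)=\lambda$, and define

$$
\mu(x)\propto e^{R(x)}\prod_{\text{pairs }(y,y')}\psi(x_y,x_{y'})\prod_{v\text{ idle}}\lambda^{x_v}.
$$

The quadratic coefficients of $R$ are nonnegative, and $\psi(00)\psi(11)\ge\psi(01)^2$. So $\mu$ is a ferromagnetic Ising model, and in particular it is monotone. Again $\log\log(1/\mu_{\min})=O(D\log n)$.

### 5.2 Entropic independence

Fix an all-one pinning. Define $x^*$ by turning on every unpinned non-gate variable and then evaluating the gates in order of depth. An unpinned gate is on in $x^*$ exactly when $\Gamma_g>0$.

**Lemma 5.1.** *For $\theta'\in[\theta,1]$, the pinned version of $\theta'*\mu$ is 6-entropically independent. Under its ground law, all gates agree with $x^*$, and every pair whose gate is on equals $00$. The remaining pairs and the idle variables are independent, with their tilted and pinned weights.*

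*Proof.* The blocks are the cells and the remaining single variables, with pinned variables removed. Let $H=R(x^*)-R$, and put all other weights into the $q_B$. Idle blocks have $E_B=0$. For the block $B$ of a gate $g$, let $E_B(\xi)$ be the decrease of $W_{d(g)}z_g\Gamma_g$ when $x^*_B$ is replaced by $\xi$.

This decrease is zero if $g$ keeps its value and, when $g$ is a cell gate that is on in $x^*$, its pair stays $00$. In every other case it is at least $W_{d(g)}/2$. This follows because $\Gamma_g$ is a half-integer and changing the pair can only lower it.

Given $x$, let $d$ be the least depth of a block with $E_B(x_B)>0$. If there is none, then $H(x)=0$. The inputs of a gate outside its own block are gates of smaller depth. So each block of depth at most $d$ contributes exactly $E_B(x_B)$ to $H(x)$, and these contributions total at least $W_d/2$. The deeper blocks change $H(x)$ or $\sum_BE_B$ by at most $2n^2W_{d+1}=W_d/100$. This gives (2), and Lemma 2.1 applies with $s=3$. ∎

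### 5.3 Mixing times

The log-odds that a gate $g$ of depth $d$ is on differ from $W_d\Gamma_g$ by at most $nW_{d+1}+\log n\le W_d/4$. A cell gate that is on pulls its pair towards $00$ with a field of strength at least $n$. So for $n^4$ steps, the Glauber dynamics agrees w.h.p. with an ideal chain $X$ that treats unpinned variables as follows.

- A selected gate is turned on if $\Gamma_g>0$, and off otherwise.
- A selected pair spin is turned on if its cell gate is on.
- Every other update is *free*, meaning that it ignores $R$.

Let $Y$ be the coupled stationary chain on the pairs and idle variables that makes only free updates. Free updates preserve the coordinatewise order.

**Lemma 5.2.** $T_{\rm tilt}(\mu,\theta)=O(wn^2\log^3n)$.

*Proof.* Condition on a regular sequence of selections. The pairs of $Y$ are then independent, and stationary at every time. A free update turns a pair spin on with probability at least $1/n$. If its partner is on, this probability is at least $1-1/n$. Let $Q=2\lceil20n\log n\rceil$. We claim that the following hold w.h.p. for the pairs with no pinned spin.

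- **(G1)** In each sweep and each layer, all but at most $u$ of them equal $00$ in $Y$ throughout the sweep.
- **(G2)** In any $Q$ consecutive sweeps, each of them equals $00$ throughout some sweep, in both $X$ and $Y$.

For (G1), a given pair fails with probability at most $\theta\lambda+O(\log n/n)$, so Lemma 3.2(1) applies.

For (G2), consider two consecutive sweeps. The first contains two successive updates of the pair that are at different spins. Suppose the earlier one has $U\le1/n$, and all later updates of the pair in the two sweeps have $U\le1-1/n$. Then the pair equals $00$ throughout the second sweep, whatever its initial state. This has probability at least $1/(2n)$. All $Q/2$ disjoint trials fail with probability at most $n^{-10}$, and a union bound gives (G2).

*Gates that are off in $x^*$.* By induction on depth, after $3D$ sweeps all these gates are off and stay off. After $Q$ more sweeps, (G2) gives $X\le Y$ on every pair from then on. Moreover, $X=Y$ on the idle variables and on the pairs whose gate is off in $x^*$. For a pair with one pinned spin, a single free update already makes $X$ and $Y$ agree.

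*Gates that are on in $x^*$.* If $o_{i+1}$ is on in $x^*$, then so are $g_{i,0}$, some $c_{i,s}$, and $o_i$. So the gates $o_i$ that are on in $x^*$ are $o_1,\dots,o_m$ for some $m\ge0$. These gates and their inputs are unpinned. For $j\le m$, let $a_j$ count the cells of layer $j$ that contain a pin. Since $g_{j,r(m-j)}$ is on in $x^*$, we have $a_j\le h(m-j)$ for $j<m$.

Call a gate *settled* once it is on and stays on. When $o_j$ is settled, a cell of layer $j$ whose three variables are on never changes. By (G1), one sweep later at most $a_j+u$ cell gates of layer $j$ are unsettled. By (G2), $Q$ sweeps later only $a_j$ are unsettled, and we then call layer $j$ *complete*.

Suppose layers $1,\dots,f$ are complete, and consider $i=f+1,\dots,f'$ in turn. One sweep after $o_1,\dots,o_{i-1}$ are settled, Lemma 3.1 shows that each layer $j<i$ has at most $h(i-j)$ unsettled cell gates. The next sweep settles every $g_{j,r(i-j)}$, and the one after settles $o_i$. So layers $1,\dots,f'$ are complete within $3D+Q$ sweeps.

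After $O(w\log n)$ such rounds and one more sweep, all gates agree with $x^*$. The total is $O(wn\log^2n)\le n^2$ sweeps. At that time $X$ agrees w.h.p. with a sample from the ground law of Lemma 5.1. ∎

**Lemma 5.3.** $T_{\mathbf 1}(\mu)=\Omega(Dn^2)$.

*Proof.* Start $X$ with every variable off, with no tilt and no pinning. Let $\tau_i$ be the first time $o_i$ is on. Up to that time the other gates of layer $i$ are off, so $X\ge Y$ on its pairs. By Lemma 3.2(2), w.h.p. at least $h_0+\delta b$ of these pairs equal $11$ at time $\tau_i$.

Before $o_{i+1}$ turns on, $g_{i,0}$ must turn on. So at least $\delta b$ of these pairs must leave $11$ during $(\tau_i,\tau_{i+1}]$. The first departure of each is a free update with $U\le1/(\lambda n)$. A given step selects a pair spin of layer $i$ with such a $U$ with probability $2b/(\lambda n^2)$. By a Chernoff bound, w.h.p. no window of $\lfloor\delta\lambda n^2/4\rfloor$ steps contains $\delta b$ such steps.

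Thus w.h.p. $o_D$ is off at time $(D-1)\lfloor\delta\lambda n^2/4\rfloor$. By Lemma 5.1, it is on w.h.p. under $\mu$. ∎

Lemmas 5.1–5.3 prove Theorem 1.5(2).

## 6 Analysis of the non-monotone system

The parameters in this section are independent of those in Section 3.2. Fix $\theta\in(0,1)$ and put

$$
\rho=\theta^{-1/2},\qquad A=\rho^4,\qquad \sigma(t)=\frac t{1+t},\qquad F(r)=\sigma(Ar)+\sigma(r/A).
$$

The function $F$ is strictly increasing, so $q=F(1/\rho)/F(\rho)<1$. Let $K=N^3$ and $k=\lceil C\log N\rceil$, where $C=C(\theta)$ is large enough that $2^k\ge N$ and $q^{k-1}\le N^{-2}$. Taking $c=1/(10C)$ ensures $8k+4\le n$.

### 6.1 The construction

Let $\beta_1\cdots\beta_N$ be a binary string whose substrings of length $k$ are distinct. A prefix of a de Bruijn sequence [dB46] has this property. Take a register $\xi$ of $8k$ variables indexed by $\mathbb Z_{4k}\times\{0,1\}$, and let $v_t=(t\bmod4k,\beta_t)$.

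For $0\le j<i\le N$ with $k\le i-j\le3k$, the *worm* $(j,i)$ is the value of $\xi$ whose zero set is $\{v_t:j<t\le i\}$. It has *tail* $j$, *head* $i$ and *length* $\ell=i-j$. It is *interior* if $j>0$, $i<N$ and $k<\ell<3k$. Otherwise it is a *boundary* worm. Like a snake-in-the-box code [Kau58], the set of worms has no shortcuts in the cube.

**Lemma 6.1.** *Distinct pairs $(j,i)$ give distinct worms. Two worms differ in exactly one variable if and only if their pairs differ by $\pm1$ in exactly one coordinate.*

*Proof.* It suffices to show that if the zero set of $(j,i)$ is contained in that of $(j',i')$, then $(j,i]\subseteq(j',i']$. Each $t\in(j,i]$ has a unique $t'\in(j',i']$ with $v_{t'}=v_t$. For consecutive $t$, the difference of the corresponding indices is $1$ modulo $4k$ and is less than $3k$ in absolute value. So it equals 1, and $t'-t$ is constant. The two corresponding substrings of $\beta$ agree and have length at least $k$. Hence $t'=t$. ∎

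Define

$$
\omega(\xi)=\begin{cases}K^2A^{i+j}\rho^{\,k-|i-j-2k|}&\text{if }\xi\text{ is the worm }(j,i),\\ K&\text{if }\xi\text{ is not a worm.}\end{cases}
$$

Let $\xi_0$ be the worm with tail $\lfloor N/2\rfloor$ and length $2k$. Add four control bits $y,a\in\{0,1\}^2$, and let $\Delta$ be the Hamming distance from $(a,\xi)$ to $(00,\xi_0)$. The remaining variables are independent fair bits. The distribution $\mu$ is proportional to the following weight.

| Sector | Control bits | Weight |
|---|---|---|
| start | $y=11$ | $K^{-\Delta}$ |
| start | $y\in\{01,10\}$ | $K^{-\Delta}/k$ |
| track | $y=00$, $a=00$ | $\omega(\xi)$ |
| wall | $y=00$, $a\in\{01,10\}$ | $K$ if $\xi$ is an interior worm, otherwise $\omega(\xi)$ |
| bulk | $y=00$, $a=11$ | $e^M$ |

Here $M$ is $N$ plus ten times the largest absolute log-weight outside the bulk. Thus $M=O(N)$ and $\log(1/\mu_{\min})=O(N)$.

### 6.2 Entropic independence

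**Lemma 6.2.** *The distribution $\mu$ is $(8,\theta)$-independent. If no bit of $y$ is pinned, the bulk has probability $1-o(1)$ under $(\theta'*\mu)^{\mathbf 1_\Lambda}$ for every $\theta'\in[\theta,1]$.*

*Proof.* If a bit of $y$ is pinned to 1, the distribution is a product, and hence 1-entropically independent. Otherwise, the bulk is compatible with the pinning. Apply Lemma 2.1 with $H=M-\log(\text{weight})$. The unpinned control bits form one block, whose energy is 0 in the bulk and $M$ elsewhere. All other blocks are singletons with zero energy. The choice of $M$ gives (2). ∎

### 6.3 Mixing times

Define an ideal chain as follows. When the two candidates of an update have untilted weights differing by a factor of at least $K$, it takes the heavier one. Otherwise it makes the usual update. At each step it departs from the true chain with probability at most $1/(\theta K)$. So the two agree w.h.p. for $N^2$ steps.

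The ideal chain never leaves $\{y=00\}$ and never leaves the bulk. From an interior worm on the track, the control bits cannot change, and Lemma 6.1 leaves only four moves of $\xi$.

To describe these moves, write the possibly tilted weight of a worm as $A^{i+j}\phi(\ell)$, and let $r_\ell=\phi(\ell+1)/\phi(\ell)$. Unless its variable is pinned, each move has probability $1/n$ times the following rate:

$$
\begin{array}{ll}
i\to i+1:\ \ \sigma(Ar_\ell), & \qquad i\to i-1:\ \ \sigma\big(1/(Ar_{\ell-1})\big),\\[3pt]
j\to j-1:\ \ \sigma(r_\ell/A), & \qquad j\to j+1:\ \ \sigma(A/r_{\ell-1}).
\end{array} \tag{4}
$$

So the length increases at rate $F(r_\ell)$ and decreases at rate $F(1/r_{\ell-1})$. Only the two moves in the left column turn a 1 into a 0. Hence only they can be blocked by a pin.

**Lemma 6.3.** $T_{\mathbf 1}(\mu)=\Omega(nN)$.

*Proof.* Start from $\mathbf 1_V$. During the first $\lceil2n\log k\rceil$ steps, with probability $1-O(\log k/k)$, the value $y=11$ does not change and every bit of $(a,\xi)$ is selected. Then $(a,\xi)=(00,\xi_0)$ until $y$ becomes $00$. So the chain enters the track at $\xi_0$.

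Without a tilt, $r_\ell=\rho$ for $\ell<2k$ and $r_\ell=1/\rho$ for $\ell\ge2k$. At an interior worm with $\ell\ne2k$, the odds that the next move takes $\ell$ further from $2k$ are therefore $q:1$. By gambler's ruin, an excursion from $2k$ reaches $k$ or $3k$ with probability at most $q^{k-1}\le N^{-2}$.

Reaching $j=0$ or $i=N$ takes at least $N/3$ moves. In $\lfloor nN/100\rfloor$ steps, the expected number of moves on the track is at most $N/25$. By Markov's inequality and a union bound over excursions, a boundary worm is reached by then with probability at most $3/25+1/N$.

At that time the chain is thus outside the bulk with probability at least $22/25-o(1)$. Lemma 6.2 completes the proof. ∎

**Lemma 6.4.** *Take the tilt $\theta$ and any all-one pinning. From an interior worm on the track, the ideal chain reaches a boundary worm in $O(nk)$ expected steps.*

*Proof.* The tilt multiplies $\phi(\ell)$ by a constant times $\rho^{2\ell}$, so now $r_\ell\in\{\rho,\rho^3\}$. Let $(j^*,i^*]\subseteq(0,N]$ be the maximal interval that contains the initial worm and has no pinned $v_t$. The worm stays inside this interval.

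Let $p_+$ and $p_-$ be the forward and backward rates of the tail. By (4),

$$
p_+\ge\sigma(\rho)>\tfrac12,\qquad p_-\le\sigma(1/\rho)=\sigma(\rho)/\rho . \tag{5}
$$

First run the chain until it reaches a boundary worm or $i=i^*$. Consider

$$
\Phi=\ell-\frac{2\rho}{\rho-1}\,\rho^{\,j^*-j},
$$

and measure drifts in units of $1/n$ per step.

- If $j>j^*$, no move is blocked. The drift of $\ell$ is at least $F(\rho)-F(1/\rho)>0$. The drift of $\rho^{\,j^*-j}$ is $\rho^{\,j^*-j}(\rho-1)(p_--p_+/\rho)\le0$.
- If $j=j^*$, the blocked backward move lowers the drift of $\ell$ by at most 1. The second term of $\Phi$ has drift $2p_+\ge1$.

In both cases $\Phi$ has drift at least $F(\rho)-F(1/\rho)$. Its range has length $O(k)$. By optional stopping, this stage takes $O(nk)$ expected steps.

If the stage ends with $i=i^*$, then $j\ge i^*-3k$ at that moment. By (5), $j$ has a constant positive drift as long as the worm is interior. Since $j$ never exceeds $i^*$, a boundary worm is reached in $O(nk)$ further expected steps. ∎

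**Lemma 6.5.** $T_{\rm tilt}(\mu,\theta)=O(nk)$.

*Proof.* If a bit of $y$ is pinned, the distribution is a product and the chain mixes in $O(n\log n)$ steps. Assume that no bit of $y$ is pinned.

The value $y=11$ is left with probability at least $1/(nk)$ per step. From $y\in\{01,10\}$, the next update of $y$ gives $00$ with probability $1/2$. So $y=00$ is reached in $O(nk)$ expected steps. After that, there are four kinds of state outside the bulk.

1. *Track, with $\xi$ not a worm.* Each step enters the wall with probability $2\sigma(\theta)/n$. So the chain reaches a worm or the wall in $O(n)$ expected steps.
2. *Track, at an interior worm.* By Lemma 6.4, the chain reaches a boundary worm in $O(nk)$ expected steps.
3. *Track, at a boundary worm.* Each step enters the wall with probability $2\sigma(\theta)/n$ and changes $\xi$ with probability at most $4/n$. The first such event takes $O(n)$ expected steps, and with constant probability it is an entry into the wall.
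4. *Wall.* The next selection of a bit of $a$ takes $O(n)$ expected steps. With probability $1/2$ it selects the zero bit, and the chain enters the bulk.

Following these cases in order gives an attempt of expected length $O(nk)$ that reaches the bulk with constant probability. So the expected hitting time of the bulk is $O(nk)$ from every state. By Markov's inequality, the bulk is reached within $O(nk)$ steps with probability at least $0.9$.

In the bulk, the non-control variables are updated independently. After $O(n\log n)$ more steps, w.h.p. all of them have been refreshed. By Lemma 6.2, the distance to stationarity is then at most $0.1+o(1)$. ∎

Since $k=O(\log N)$, Lemmas 6.2, 6.3 and 6.5 prove Theorem 1.6.

## 7 Proofs of the upper bounds and the concrete separations

### 7.1 Upper bounds

Let $P$ be the Glauber kernel of $\mu$, with Dirichlet form $\mathcal E$ and spectral gap $\mathrm{gap}$. The next lemma follows the argument of [CFYZ21]. We include it because our hypotheses involve only all-one pinnings.

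**Lemma 7.1.** *If $\mu$ is $(\alpha,\theta)$-independent, then $\mathrm{gap}\ge\theta^{4\alpha}/(6T_{\rm tilt})$.*

*Proof.* Draw $X\sim\mu$, and put each $v$ with $X_v=1$ into $\Lambda$ independently with probability $1-\theta$. Given $\Lambda$, the law of $X$ is $(\theta*\mu)^{\mathbf 1_\Lambda}$. The *field dynamics* draws $\Lambda$ given $X$ and then redraws $X$ given $\Lambda$. It is reversible, and its Dirichlet form is $\mathbb E\,\mathrm{Var}(f\mid\Lambda)$.

Let $\kappa=\theta^{4\alpha}$. By [FY25, Theorem 8.1], which builds on [CE22], the field dynamics reaches distance $\varepsilon\le1/2$ from any start within

$$
\kappa^{-1}\Big(\log\log\frac1{\mu_{\min}}+\log\frac1{2\varepsilon^2}\Big)+1
$$

steps. For a reversible chain, the $t$-th power of the second eigenvalue is at most twice the worst-case distance at time $t$ [LP17, Section 12.2]. Letting $\varepsilon\to0$ shows that the field dynamics has gap at least $1-e^{-\kappa/2}\ge\kappa/3$.

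Each pinned tilted chain has distance at most $2^{-j}$ at time $jT_{\rm tilt}$. By the same fact, its gap is at least $1/(2T_{\rm tilt})$. Therefore

$$
\frac\kappa3\mathrm{Var}_\mu f\le\mathbb E\,\mathrm{Var}(f\mid\Lambda)\le\frac{2T_{\rm tilt}}n\sum_v\mathbb E\,\mathrm{Var}(f\mid X_{V\setminus\{v\}},\Lambda)\le2T_{\rm tilt}\,\mathcal E(f,f).
$$

The last step is the law of total variance. ∎

The next lemma combines the increasing density from the censoring argument [PW13] with the usual co-area formula.

**Lemma 7.2.** *If $\mu$ is monotone, then $T_{\mathbf 1}(\mu)\le4n/\mathrm{gap}$.*

*Proof.* Let $\nu_t=P^t(\mathbf 1_V,\cdot)$ and $f_t=\nu_t/\mu$. Reversibility gives $f_t=P^tf_0$. The function $f_0$ is increasing and $P$ preserves increasing functions, so $f_t$ is increasing. With $g(x)=\|x\|_1$, it follows that

$$
\mathbb E_{\nu_t}g-\mathbb E_{\nu_{t+1}}g=\mathcal E(f_t,g)=\sum_{\{x,y\}}\mu(x)P(x,y)\,|f_t(x)-f_t(y)| .
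$$

Let $X,X'$ be independent samples from $\mu$. The right-hand side equals

$$
\int_0^\infty\mathcal E(\mathbf 1_{f_t>s},\mathbf 1_{f_t>s})\,ds\ \ge\ \mathrm{gap}\int_0^\infty\mathrm{Var}_\mu(\mathbf 1_{f_t>s})\,ds=\frac{\mathrm{gap}}2\,\mathbb E|f_t(X)-f_t(X')| .
$$

By Jensen's inequality, this is at least $\mathrm{gap}\cdot d_{\rm TV}(\nu_t,\mu)$. Summing over $t$ gives $\sum_{t\ge0}d_{\rm TV}(\nu_t,\mu)\le n/\mathrm{gap}$. The summands are non-increasing, and the lemma follows. ∎

*Proof of Theorem 1.7.* For the first bound, combine Lemma 7.1 with $T_{\mathbf 1}\le\lceil\log(4/\mu_{\min})/\mathrm{gap}\rceil$ [LP17, Theorem 12.4]. This applies because $P$ has nonnegative spectrum. For the second bound, combine Lemmas 7.1 and 7.2. ∎

### 7.2 Concrete separations

*Proof of Theorems 1.3 and 1.4.* For Theorem 1.3, apply Theorem 1.5 with $\gamma=1/2$, $k=\lfloor\log n\rfloor$ and $D=\lfloor n/\log^4n\rfloor$. Then $D^{1/k}\le3$. For Theorem 1.4, apply Theorem 1.6 with $N=n$ and with $N=\lfloor e^{cn}\rfloor$. ∎

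*Proof of Corollary 1.8.* In the first row, the upper bound is (1) when $L\le n$, and Theorem 1.7 when $L>n$. The lower bound is Theorem 1.5 with $\gamma=1/2$, $k=\lfloor\log n\rfloor$, and $D$ a small constant times $\min\{L/\log n,\ n/\log^4n\}$.

In the second row, the upper bound is Theorem 1.7. The lower bound is Theorem 1.6 with $N$ a small constant times $L$. ∎
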